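\documentclass[aps,pre,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cc}{\mathsf{c}}

\begin{document}

\title{How slow power-law memory in single neurons makes\\ mean-field chaos in random neural networks critical}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the standard random network of rate neurons, long correlations require a coupling $g$ tuned close to the onset of chaos. We show that sufficiently slow single-neuron memory removes the need for tuning. We study the stationary mean-field equation for Gaussian couplings, an odd sigmoid $\phi$, and an impulse response that is a positive mixture of exponentials with tail $t^{-1-\alpha}$. For fractional neurons of order $\alpha\le 1/2$ and $\phi=\tanh$, we prove that at every $g>1$ every solution with decaying autocorrelation is exactly critical: $g\av{\phi'}=1$. For general units with $\alpha<1/2$, the same holds on an interval $1<g<g_*$. In both cases exactly one solution decays monotonically, and its mean-field Lyapunov exponent is positive. For $\alpha<1/2$ its autocorrelation decays as $t^{-\alpha/2}$ and its spectrum diverges as $1/\omega^{1-\alpha/2}$, with explicit amplitudes. Criticality of the monotone solution survives weak noise, and this solution is the limit of monotone solutions for neurons with finitely many timescales. The threshold $1/2$ is sharp: for $\alpha>1/2$ and $\phi=\tanh$, monotone solutions near onset are noncritical and have a bounded spectrum. We do not address the convergence of finite networks to the stationary state.
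\end{abstract}

\maketitle

\section{Introduction}

Neural activity often has power-law correlations and a spectrum close to $1/f$ \cite{He}. A common explanation is that the circuit sits at a critical point, which raises the question of what keeps it there. The random rate network of Sompolinsky, Crisanti and Sommers \cite{SCS} illustrates the difficulty. Its correlation time is $(1-g^2\av{\phi'}^2)^{-1/2}$, where $g$ is the coupling and $\av{\phi'}$ is the mean slope of the nonlinearity. This time diverges only as $g$ approaches the onset of chaos \cite{Kadmon,Schuecker,Mato}.

Muscinelli, Gerstner and Schwalger \cite{MGS} extended dynamical mean-field theory to units with an arbitrary linear response. They found that the network sharpens this response, and that slow adaptation lengthens its correlations. Beiran and Ostojic \cite{BO} compared adaptation with synaptic filtering. Both studies treat finitely many timescales, whereas real neurons show power-law history dependence \cite{Lundstrom,Pozzorini}. Ref.~\cite{MGS} anticipated that power-law adaptation would leave its imprint on the network spectrum. A more basic question remained open: can a single-neuron property change the phase of the network and make it critical without tuning?

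Here we prove that it can, at the level of the stationary mean-field equation. We consider units that integrate their input with a positive mixture of exponentials whose tail is $t^{-1-\alpha}$. If $\alpha<1/2$, then on a whole interval of couplings above onset the equation has no decaying solution with $g\av{\phi'}\neq1$. The variance of the activity must take the one value that makes the averaged network marginally stable. For the fractional neuron with $\phi=\tanh$, this happens at every $g>1$ if and only if $\alpha\le1/2$. For $\alpha<1/2$, the unique monotone solution has correlations of order $t^{-\alpha/2}$. These are not integrable, although the impulse response of each neuron is.

Earlier routes to extended criticality add gain control \cite{McClain}, gating \cite{KCS} or heavy-tailed weights \cite{Wardak}. Memory has also been proposed as a source of long-range order in models with slow auxiliary variables \cite{Sipling}. The present mechanism needs only a linear filter in each neuron. It rests on the observation that, at long times, the mean-field equation is a cubic fractional Schr\"odinger equation in one dimension, and that the cubic power is Sobolev-critical at $\alpha=1/2$.

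Several of our tools come from the study of such equations. We adapt the Hamiltonian uniqueness argument of Refs.~\cite{CabreSire,FLS}, Pohozaev-type nonexistence arguments \cite{RS}, and moving planes for integral equations \cite{CLO}. Slowly decaying solutions of the supercritical pure-power equation were obtained in Refs.~\cite{Ao,Chan} using Emden--Fowler variables. Those results do not apply directly here. The operator is not homogeneous, the nonlinearity contains infinitely many powers and depends on the unknown variance, and the solution must be positive definite. We therefore prove what we need.

Sections~\ref{sec:model} and \ref{sec:mf} introduce the network and its mean-field equation. Section~\ref{sec:critical} establishes the critical phase, and section~\ref{sec:tail} gives its correlations and spectrum. Section~\ref{sec:robust} treats noisy input and finite memory. The proofs are in the appendices.

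\section{Microscopic model}\label{sec:model}

The network consists of $N$ units obeying
\begin{equation}\label{eq:net}
x_i(t)=\int_0^\infty h(s)\Big[\sum_{j=1}^N J_{ij}\phi(x_j(t-s))+I_i(t-s)\Big]ds ,
\end{equation}
with independent couplings $J_{ij}\sim\mathcal N(0,g^2/N)$. The inputs $I_i$ are independent centered Gaussian processes with autocorrelation $\sigma^2e^{-|t|}$. Unless stated otherwise, $\sigma=0$.

Throughout, $\phi$ is a \emph{sigmoid}: it is odd, bounded and concave on $[0,\infty)$, with $\phi'(0)=1$. This includes $\tanh$ and the piecewise-linear function of Ref.~\cite{MGS}. The impulse response is
\begin{equation}
h(t)=\int\gamma e^{-\gamma t}\,\nu(d\gamma),
\end{equation}
where $\nu$ is a probability measure on $(0,\infty)$. If $\nu$ consists of $D$ atoms, the unit is a $D$-dimensional linear system.

Write $\hat u(\omega)=\int e^{-i\omega t}u(t)\,dt$. The squared frequency response $G=|\hat h|^2$ is the transform of
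\begin{equation}\label{eq:K}
K(t)=\int_0^\infty h(s)h(s+|t|)\,ds=\int\frac\gamma2e^{-\gamma|t|}\mu(d\gamma),\qquad
\mu(d\gamma)=\nu(d\gamma)\int\frac{2\gamma'\,\nu(d\gamma')}{\gamma+\gamma'} .
\end{equation}
Here $\mu$ is again a probability measure, and $G(\omega)=\int\gamma^2(\gamma^2+\omega^2)^{-1}\mu(d\gamma)$. Since $\max G=G(0)=1$, the instability threshold of Ref.~\cite{MGS} is $g_c=1$. We set $\ell=1/G-1$ and say that the unit has \emph{memory exponent} $\alpha\in(0,1)$ if
\begin{equation}\label{eq:alpha}
\ell(\omega)\sim\kappa|\omega|^\alpha\quad(\omega\to0)
\end{equation}
for some $\kappa>0$. This holds when $\nu((0,\gamma))\sim\text{const}\cdot\gamma^\alpha$ as $\gamma\to0$, in which case $h$ has a tail proportional to $t^{-1-\alpha}$.

\paragraph*{Fractional neurons.}
Our main example replaces the time derivative of the standard model by a derivative of order $\alpha\in(0,1)$, as in fractional membrane models \cite{Teka}:
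\begin{equation}
\partial_t^\alpha x_i=-x_i+\sum_jJ_{ij}\phi(x_j)+I_i .
\end{equation}
Then $\hat h=1/(1+(i\omega)^\alpha)$. This response belongs to our class \cite{ML}, with $\nu$ having density $\pi^{-1}\sin(\pi\alpha)\,\gamma^{\alpha-1}/(1+2\gamma^\alpha\cos\pi\alpha+\gamma^{2\alpha})$. One finds
\begin{equation}\label{eq:frac}
\ell(\omega)=\kappa|\omega|^\alpha+|\omega|^{2\alpha},\qquad\kappa=2\cos(\pi\alpha/2).
\end{equation}

\section{Mean-field theory}\label{sec:mf}

In the stationary mean-field description \cite{SCS,MGS}, a typical unit is a centered Gaussian process whose autocorrelation $C$ satisfies
\begin{equation}\label{eq:mf}
C=K*\big(g^2C_\phi+\sigma^2e^{-|t|}\big),\qquad C_\phi(t)=\av{\phi(x(t))\phi(x(0))}.
\end{equation}
All our theorems concern this equation. A \emph{solution} is a real, continuous, positive-definite $C$ with $q=C(0)>0$. It is \emph{decaying} if $C(t)\to0$ as $t\to\infty$, which excludes static and periodic states. It is \emph{monotone} if it is decaying and nonincreasing on $[0,\infty)$. The iterative method of Ref.~\cite{MGS} preserves monotonicity.

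Put $\rho=C/q$ and $c_I(t)=\sigma^2e^{-|t|}/q$. The Hermite expansion of $\phi$ turns Eq.~\ref{eq:mf} into
\begin{equation}\label{eq:rho}
\rho=K*(\psi(\rho)+c_I),\qquad\psi(r)=\sum_{n\ \mathrm{odd}}b_nr^n=b_1r+f(r),\qquad b_n\ge0 .
\end{equation}
The coefficients depend on $g$ and $q$. With $\av{\cdot}_q$ the average over $x\sim\mathcal N(0,q)$,
\begin{equation}
b_1=g^2\av{\phi'}_q^2,\quad b_3=\tfrac16g^2q^2\av{\phi'''}_q^2,\quad
\psi(1)=g^2\av{\phi^2}_q/q,\quad\psi'(1)=g^2\av{\phi'^2}_q\le g^2 .
\end{equation}
Here $\av{\phi'''}_q$ stands for $q^{-2}\av{(x^2-q)\phi'}_q$. It is negative, because $\phi'$ is a nonconstant, nonincreasing function of $|x|$. Hence $b_3>0$, and $\psi$ is strictly convex on $[0,1]$. Moreover, $\av{\phi'}_q$ decreases strictly from $1$ to $0$ as $q$ grows. For each $g>1$ there is thus a unique $q_*$ with $g\av{\phi'}_{q_*}=1$.

Define the \emph{stability margin} $m=1-b_1$. In terms of spectra, Eq.~\ref{eq:rho} reads
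\begin{equation}\label{eq:gain}
(m+\ell(\omega))\,S_x=S_{\rm res}+S_I ,
\end{equation}
where $S_{\rm res}$ is the spectrum of $qf(\rho)$. This is the spectrum of a linear network with coupling $g\av{\phi'}$, driven by the input and by internally generated noise (see also Ref.~\cite{Clark}). We call a solution \emph{critical} if $m=0$, or equivalently $q=q_*$. The effective linear network is then marginally stable.

\begin{theorem}\label{th:exist}
For every $\nu$, every sigmoid, every $g>1$ and every $\sigma\ge0$, a monotone solution exists. Every monotone solution has $m\ge0$. Two monotone solutions with the same variance coincide.
\end{theorem}

\section{Critical chaos in networks with power-law memory}\label{sec:critical}

Our main result is that slow memory forces the margin to vanish.

\begin{theorem}\label{th:main}
Let $\sigma=0$, and assume one of the following.
\begin{enumerate}
\item[(a)] The neurons are fractional with $\alpha\le1/2$, $\phi=\tanh$, and $g>1$ is arbitrary. More generally, $\phi$ may be any sigmoid with $\phi'(x)=\mathbb E\,e^{-Yx^2/2}$ for a random variable $Y>0$.
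\item[(b)] The neurons are fractional with $\alpha\le1/4$, $\phi$ is any sigmoid, and $g>1$ is arbitrary.
\item[(c)] The units have memory exponent $\alpha<1/2$, $\phi$ is any sigmoid, and $1<g<g_*$, for a certain $g_*>1$ depending only on $\nu$ and $\phi$.
\end{enumerate}
Then every decaying solution is critical:
\[
g\av{\phi'}_{C(0)}=1 .
\]
Exactly one solution is monotone.
\end{theorem}

The reason is easiest to see for $\ell=\kappa|\omega|^\alpha$ and $f(r)=b_3r^3$. If $m>0$, then $\rho$ is integrable. Testing the equation against $\rho$ and against its dilation $t\rho'$ gives
\[
\int\big[m+(1-2\alpha)\ell(\omega)\big]\hat\rho(\omega)^2\,d\omega=0 ,
\]
which is impossible for $\alpha\le1/2$. In the full equation, the high-frequency part of $\ell$ contributes with the opposite sign. In case (a) it is outweighed, at every coupling, by the higher Hermite terms of $\phi$ (appendix~\ref{app:dilation}).

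The next result shows that the threshold $1/2$ is sharp.

\begin{theorem}\label{th:sharp}
Let $\sigma=0$.
\begin{enumerate}
\item[(a)] Suppose the memory exponent exceeds $1/2$, and $\phi$ is $C^3$ with $\phi'''$ bounded and $\phi'''(0)\neq0$. Then no monotone solution is critical for $g>1$ close enough to $1$.
\item[(b)] Suppose the memory exponent is at least $2/3$, or $\nu$ has finite support. Then no monotone solution is critical, for any sigmoid and any $g>1$.
\end{enumerate}
A noncritical decaying solution is integrable, and so has a bounded spectrum.
\end{theorem}

Criticality in our sense is not the edge of chaos. In mean-field theory \cite{SCS,Schuecker}, the covariance of an infinitesimal perturbation has modes $e^{\Lambda(t+t')}d(t-t')$ with
\begin{equation}\label{eq:lyap}
d=K^\Lambda*(\psi'(\rho)\,d),\qquad K^\Lambda(t)=\int_0^\infty h(s)h(s+|t|)e^{-\Lambda(2s+|t|)}ds .
\end{equation}
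The largest such $\Lambda$ is the mean-field Lyapunov exponent.

\begin{proposition}\label{pr:chaos}
For every monotone solution with $\sigma=0$, Eq.~\ref{eq:lyap} has a nonzero solution $d\in L^2$, $\hat d\ge0$, with $\Lambda>0$.
\end{proposition}

\section{Correlation tail and low-frequency spectrum}\label{sec:tail}

For $0<\beta<1$ let $\cc(\beta)=2\Gamma(1-\beta)\sin(\pi\beta/2)$, so that $|t|^{-\beta}$ has transform $\cc(\beta)|\omega|^{\beta-1}$.

\begin{theorem}\label{th:tail}
In each case of Theorem~\ref{th:main} with $\alpha<1/2$, the monotone solution satisfies
\begin{equation}\label{eq:tail}
C(t)\sim A|t|^{-\alpha/2}\quad(t\to\infty),\qquad
S_x(\omega)\sim\frac{A\,\cc(\alpha/2)}{|\omega|^{1-\alpha/2}}\quad(\omega\to0),
\end{equation}
where
\[
A^2=\frac{6\kappa\,\cc(\alpha/2)}{g^2\av{\phi'''}_{q_*}^2\,\cc(3\alpha/2)} .
\]
\end{theorem}

The spectral exponent lies between $3/4$ and $1$ and does not depend on $g$ or $\phi$. It is not inherited from the linear dynamics. An isolated unit driven by short-range noise has a bounded spectrum. A linear network tuned to $g=1$ and driven by the same noise has $S_x\propto|\omega|^{-\alpha}$ at low frequencies. The chaotic state is more singular than both, because its internal noise is itself long-range correlated.

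\section{Noisy input and finite memory}\label{sec:robust}

\begin{theorem}\label{th:robust}
Fix $\nu$, $\phi$ and $g$ as in any case of Theorem~\ref{th:main}.
\begin{enumerate}
\item[(a)] There is $\sigma_0>0$ such that for $\sigma<\sigma_0$ the monotone solution is unique and critical. If $\alpha<1/2$, it satisfies Eq.~\ref{eq:tail} with the same $A$.
\item[(b)] Let $\sigma=0$, and let $\nu_n\to\nu$ weakly on $(0,\infty)$. Then any monotone solutions $C_n$ for $\nu_n$ converge uniformly to the critical monotone solution for $\nu$. Their margins tend to zero, and $\int C_n\to\infty$.
\end{enumerate}
\end{theorem}

By part (a), weak input does not change the variance of the activity at all. The gain in Eq.~\ref{eq:gain} is exactly $1/\ell(\omega)$, independent of $g$ and $\phi$. This is the gain that the non-chaotic network of Ref.~\cite{MGS} approaches only as $g\uparrow g_c$. Part (b) covers neurons with many but finitely many timescales. Their monotone solutions are never exactly critical, but they approach the critical state at fixed coupling.

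\section{Discussion}

In stationary mean-field theory, one exponent of the single neuron decides whether the onset of chaos is an isolated critical point or the beginning of a critical phase. In that phase, saturation of the nonlinearity cancels exactly the excess of the coupling over its threshold. For $\alpha<1/2$, the theory also links two measurable exponents: a network gain proportional to $|\omega|^{-\alpha}$ comes with a spontaneous spectrum proportional to $|\omega|^{-1+\alpha/2}$.

\subsection*{Extensions and generalizations}

Four questions remain open. First, we have not shown that finite networks, or the time-dependent mean-field equations, relax to the stationary state. Second, criticality is proved for all decaying solutions, but uniqueness and the tail law only for monotone ones. Third, we have not determined the tail at $\alpha=1/2$, nor the phase away from onset for $1/2<\alpha<2/3$. Finally, our impulse responses are positive. They describe power-law integration and do not cover the power-law adaptation discussed in Ref.~\cite{MGS}.

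\appendix

\section{Existence and uniqueness of monotone solutions}\label{app:exist}

We use the Schur test in the following form. If a nonnegative symmetric kernel $T$ and a positive function $p$ satisfy $Tp\le cp$, then $\|T\|_{L^2\to L^2}\le c$. We also use that, for odd $w$,
\begin{equation}\label{eq:odd}
(K*w)(t)=\int_0^\infty[K(t-s)-K(t+s)]\,w(s)\,ds ,
\end{equation}
where the bracket is positive for $s,t>0$.

Let $\mathcal M$ be the cone of even, continuous, positive-definite functions that are nonnegative and nonincreasing on $[0,\infty)$. It is closed under products and locally uniform limits. By Eq.~\ref{eq:odd}, applied to derivatives, it is also closed under convolution with $K$. The right side of Eq.~\ref{eq:mf} therefore maps $\mathcal M$ into itself.

\begin{lemma}\label{le:energy}
Let $w$ be even, continuous, of bounded variation, and vanishing at infinity. Then $y=K*w$ is absolutely continuous, $y'\in L^1$, and $-\int_0^\infty wy'\,dt\ge y(0)^2/2$.
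\end{lemma}

\begin{proof}
Let $y_\gamma=\frac\gamma2e^{-\gamma|\cdot|}*w$. Then $y_\gamma-\gamma^{-2}y_\gamma''=w$ and $y_\gamma'(0)=0$, and $y_\gamma,y_\gamma'$ vanish at infinity. Multiplying by $y_\gamma'$ and integrating gives $-\int_0^\infty wy_\gamma'=y_\gamma(0)^2/2$. The norm $\|y_\gamma'\|_1$ is at most the total variation of $w$, so we may average over $\mu$. Jensen's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{le:decay}
A nonconstant solution in $\mathcal M$ decays and is strictly decreasing on $[0,\infty)$. It satisfies $b_1\le1$ and $\int_0^1\psi+\sigma^2/q\ge1/2$.
\end{lemma}

\begin{proof}
The limit $r=\rho(\infty)$ satisfies $r=\psi(r)$. By convexity,
\[
\rho-r\ge\psi'(r)\,K*(\rho-r)>0 .
\]
Convolution with $K$ has norm $1$, so the Schur test gives $\psi'(r)\le1$. If $r>0$, strict convexity would give $\psi'(r)>\psi(r)/r=1$. Hence $r=0$ and $b_1\le1$. Strict decrease follows from Eq.~\ref{eq:odd}. The last inequality is Lemma~\ref{le:energy} with $w=\psi(\rho)+c_I$.
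\end{proof}

\begin{lemma}\label{le:compact}
Fix $g>1$. Let $C_n$ be monotone solutions for kernels $K_n\to K$ in $L^1$ and noise levels $\sigma_n\to0$. Then a subsequence converges uniformly to a monotone solution for $K$ with $\sigma=0$.
\end{lemma}

\begin{proof}
Since $\phi$ is bounded, the $C_n$ are uniformly bounded and equicontinuous. By Lemma~\ref{le:decay}, $q_n\ge q_*$. A locally uniform subsequential limit is thus a solution in $\mathcal M$ with $\int_0^1\psi\ge1/2$. Strict convexity gives $\psi(1)>1$, whereas a constant solution would need $\psi(1)=1$. So the limit decays, by Lemma~\ref{le:decay}. Monotonicity then makes the convergence uniform.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exist}]
Let $\sigma>0$. The right side of Eq.~\ref{eq:mf} maps the closed convex set $\{C\in\mathcal M:C(0)\le g^2\|\phi\|_\infty^2+\sigma^2\}$ into an equicontinuous subset of itself. It is continuous for locally uniform convergence. The Schauder--Tychonoff theorem gives a fixed point, which is nonconstant because $K*e^{-|t|}$ is nonconstant. Lemma~\ref{le:decay} applies, and Lemma~\ref{le:compact} extends existence to $\sigma=0$.

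Two monotone solutions with the same variance have the same $\psi$ and $c_I$. Their difference $\Delta=\rho_1-\rho_2$ satisfies $\Delta(0)=0$ and
\[
\Delta=K*(V\Delta),\qquad V=\int_0^1\psi'(\rho_2+s\Delta)\,ds .
\]
The function $V$ is bounded, continuous and strictly decreasing on $[0,\infty)$. Lemma~\ref{le:energy} and an integration by parts give
\[
0\le-\int_0^\infty V\Delta\Delta'\,dt=\frac12\int_0^\infty\Delta^2\,dV .
\]
Hence $\Delta\equiv0$.
\end{proof}

\section{Noncritical solutions}\label{app:noncrit}

\begin{lemma}\label{le:noncrit}
(i) A decaying solution with $m>0$ is integrable, for any $\sigma\ge0$.
(ii) If $\sigma=0$, every decaying solution has $m\ge0$, and it is monotone if $m>0$.
\end{lemma}

\begin{proof}
(i) Fix $\vartheta\in(b_1,1)$. For large $R$ we have $|\psi(\rho)|\le\vartheta|\rho|+g^2\mathbf 1_{[-R,R]}$. Iterating Eq.~\ref{eq:rho} gives
\[
|\rho|\le\sum_{n\ge1}\vartheta^{n-1}K^{*n}*(g^2\mathbf 1_{[-R,R]}+c_I)\in L^1 .
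\]

(ii) \emph{The margin.} The spectral measure $s$ of $\rho$ is symmetric, has no atoms, and satisfies $s=G\sum b_ns^{*n}$. Its support $\Sigma$ therefore contains $\Sigma+\Sigma+\Sigma$. So $\Sigma$ is invariant under translation by differences of its points. These can be arbitrarily small, whence $\Sigma=\mathbb R$. Now $(1-b_1G)s\ge0$ gives $b_1\le1$.

\emph{Positivity.} Let $m>0$. Then $\hat\rho$ is continuous and positive on a dense set. It dominates a positive multiple of $G\,\hat\rho^{*3}$, so it is positive everywhere. Put
\[
W=\sum_{n\ge3}b_n\rho^{n-1},\qquad U_m=\sum_{n\ge1}b_1^{n-1}K^{*n}.
\]
Then $\rho=U_m*(W\rho)$ and $\hat U_m=1/(m+\ell)$. Both $W$ and $\hat W$ are nonnegative.

In the Fourier representation, the operator $U_m^{1/2}WU_m^{1/2}$ has a nonnegative kernel and fixes the positive function $(m+\ell)^{1/2}\hat\rho$. Its norm is thus at most $1$, and so is the norm of $T=W^{1/2}U_mW^{1/2}$. The function $\xi=W^{1/2}\rho$ satisfies $T\xi=\xi$. If $\rho$ changed sign, then $U_m>0$ would give $(|\xi|,T|\xi|)>(\xi,T\xi)=\|\xi\|_2^2$, a contradiction. Hence $\rho\ge0$.

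\emph{Monotonicity.} For $a>0$ let $d_a(t)=\rho(a-t)-\rho(a+t)$. Then $d_a=K*(V_ad_a)$, where $V_a\in[b_1,g^2]$ is a divided difference of $\psi$. Choose $R$ so that $\psi'(\rho)\le\vartheta$ on $[R,\infty)$. Choose $\epsilon>0$ so that $g^2\sup_t\int_0^\epsilon K(t-s)\,ds<1-\vartheta$.

Suppose that $d_a(t)\ge0$ for $\epsilon\le t\le R-a$. At any $s>0$ with $d_a(s)<0$ we have $V_a(s)\le\psi'(\rho(a+s))$, so either $s<\epsilon$ or $V_a(s)\le\vartheta$. By Eq.~\ref{eq:odd}, the supremum of the negative part of $d_a$ on $(0,\infty)$ is at most a constant less than $1$ times itself. Therefore $d_a\ge0$ on $(0,\infty)$.

It follows that the closed subset $\{a:d_a\ge0\text{ on }(0,\infty)\}$ of $(0,\infty)$ contains $[R,\infty)$. It is also open. Indeed, $d_a\equiv0$ would make $\rho$ periodic. So for $a$ in the set, Eq.~\ref{eq:odd} gives $d_a>0$ on $(0,\infty)$, and positivity on $[\epsilon,R]$ persists for nearby $a$. The set is thus all of $(0,\infty)$, and $\rho$ is monotone.
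\end{proof}

\section{A dilation inequality}\label{app:dilation}

Jensen's inequality gives $-\omega G'\le2G(1-G)$, that is, $0\le\omega\ell'\le2\ell$. Let $F(r)=\int_0^rf$.

\begin{lemma}\label{le:poh}
Suppose $\eta\in[0,1]$ and $\theta\ge0$ satisfy
\begin{equation}\label{eq:H}
2\omega\ell'(\omega)\le(1-\eta)\ell(\omega)+\theta\ell(\omega)^2\qquad(\omega>0).
\end{equation}
Put $Q(r)=(1+\eta)rf(r)-4F(r)-\theta f(r)^2$. Every monotone solution with $f(\rho)\in L^1$ satisfies
\begin{equation}\label{eq:Q}
\int Q(\rho)\,dt\le\big[3+2\theta f(1)+\theta c_I(0)\big]\,\|c_I\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $u=f(\rho)+c_I$ and $z=m+\ell$. The spectral measure of $\rho$ has no atom at zero, so it equals $\hat u\,d\omega/(2\pi z)$. In particular, $\hat u/z$ is integrable, and
\[
\int\rho u=\frac1{2\pi}\int\frac{\hat u^2}z,\qquad\int u^2=\frac1{2\pi}\int\hat u^2 .
\]
Since $u$ is absolutely continuous, monotone and integrable, $tu'\in L^1$. Its transform is $-(\omega\hat u)'$. Parseval's formula and an integration by parts give
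\[
\int\rho\,tu'\,dt=-\frac1{4\pi}\int\frac{[(\omega\hat u)^2]'}{\omega z}\,d\omega
=-\frac1{4\pi}\int\hat u^2\Big(\frac1z+\frac{\omega\ell'}{z^2}\Big)d\omega .
\]
The boundary terms $\omega\hat u^2/z$ vanish along sequences tending to $0$ and to $\infty$, because $\hat u^2/z$ is integrable.

The left side also equals $-\int(\rho f(\rho)-F(\rho))+\int\rho\,tc_I'$, and $tc_I'\le0$. Consequently
\[
\frac1{2\pi}\int\hat u^2\,\frac{\omega\ell'}{z^2}\,d\omega\ge\int\big(\rho f(\rho)-2F(\rho)\big)dt-\|c_I\|_1 .
\]
By Eq.~\ref{eq:H} and $\ell\le z$, twice the left side is at most $(1-\eta)\int\rho u+\theta\int u^2$. Expanding $u$ gives Eq.~\ref{eq:Q}.
\end{proof}

The function $\av{\phi^2}_q/q$ is continuous and nonincreasing, is less than $1$, and tends to $1$ as $q\to0$ and to $0$ as $q\to\infty$. Let $q^+$ be the largest $q$ with $\psi(1)\ge1$. Then $q^+>q_*$, and $q^+\to0$ as $g\downarrow1$. Every solution with $\sigma=0$ has $1=\rho(0)\le\psi(1)$, and hence $q\le q^+$.

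\begin{lemma}\label{le:Qpos}
In each case of Theorem~\ref{th:main}, there are $\eta,\theta$ satisfying Eq.~\ref{eq:H} such that $Q>0$ on $(0,1]$ for all $q\in[q_*,q^+]$.
\end{lemma}

\begin{proof}
Write $Q=\eta rf+P-\theta f^2$, where
\[
P(r)=rf(r)-4F(r)=\sum_{n\ge5}\frac{n-3}{n+1}\,b_nr^{n+1}.
\]
A bounded sigmoid is not a polynomial, so $P>0$ on $(0,1]$.

\emph{Case (b).} Eq.~\ref{eq:frac} gives $2\omega\ell'\le4\alpha\ell\le\ell$. Take $\eta=\theta=0$.

\emph{Case (c).} The function $1-G$ is concave in $\omega^2$. Eq.~\ref{eq:alpha} may therefore be differentiated, by the monotone density theorem \cite{BGT}, and $\omega\ell'/\ell\to\alpha$ as $\omega\to0$. Fix $\eta\in(0,1-2\alpha)$, and choose $\omega_0$ so that $2\omega\ell'\le(1-\eta)\ell$ on $(0,\omega_0]$. Since $\omega\ell'\le2\ell$, Eq.~\ref{eq:H} holds with $\theta=4/\ell(\omega_0)$.

As $f(r)\le f(1)r$, we have $Q\ge(\eta-\theta f(1))\,rf(r)$. Finally,
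\[
f(1)=g^2\big(\av{\phi^2}_q/q-\av{\phi'}_q^2\big)\to0
\]
uniformly on $q\le q^+$ as $g\downarrow1$. This defines $g_*$.

\emph{Case (a).} Here $\kappa^2\ge2$, so
\[
2\omega\ell'=2\alpha\ell+2\alpha|\omega|^{2\alpha}\le2\alpha\ell+\tfrac12\ell^2 .
\]
Take $\eta=1-2\alpha$ and $\theta=1/2$. It suffices to prove $P>f^2/2$.

The assumption on $\phi'$ holds for $\tanh$. Indeed,
\[
\operatorname{sech}^2x=\prod_{j\ge1}\Big(1+\frac{x^2}{\pi^2(j-1/2)^2}\Big)^{-2}
\]
is the Laplace transform, in $x^2$, of a convergent sum of independent gamma variables.

Let $Y'$ be an independent copy of $Y$. A Gaussian integral gives
\[
\psi'(r)=g^2\,\mathbb E\big[(1+qY)(1+qY')-q^2YY'r^2\big]^{-1/2}=b_1\tilde{\mathbb E}\,(1-k^2r^2)^{-1/2}.
\]
Here $k^2=q^2YY'/[(1+qY)(1+qY')]\in(0,1)$, and $\tilde{\mathbb E}$ is the expectation reweighted by $[(1+qY)(1+qY')]^{-1/2}$.

Put $f_0(y)=\arcsin y-y$ and $P_0(y)=yf_0(y)-4\int_0^yf_0$. Then
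\[
f(r)=b_1\tilde{\mathbb E}[f_0(kr)/k],\qquad P(r)=b_1\tilde{\mathbb E}[P_0(kr)/k^2].
\]
Since $b_1\le1$, Jensen's inequality reduces the claim to $P_0>f_0^2/2$ on $(0,1)$.

With $w_j=4^{-j}\binom{2j}j$, the classical series are
\[
\arcsin y=\sum_{j\ge0}\frac{w_j\,y^{2j+1}}{2j+1},\qquad
\arcsin^2y=\sum_{j\ge0}\frac{y^{2j+2}}{w_j(2j+1)(j+1)} .
\]
They give
\[
P_0(y)-\tfrac12f_0(y)^2=\sum_{j\ge1}\frac{4jw_j^2-1}{2w_j(2j+1)(j+1)}\,y^{2j+2}.
\]
The sequence $4jw_j^2$ starts at $1$, and its successive ratios are $(2j+1)^2/(4j(j+1))>1$. The sum is therefore positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemmas~\ref{le:poh} and \ref{le:Qpos}, no monotone solution has $f(\rho)\in L^1$. By Lemma~\ref{le:noncrit}, a noncritical decaying solution would be monotone and integrable. So every decaying solution has $q=q_*$. Theorem~\ref{th:exist} gives existence and uniqueness of the monotone one.
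\end{proof}

\section{The scale-free limit}\label{app:tail}

Below, $M$ denotes a constant that may change from line to line.

\paragraph*{The potential kernel.}
Let $U=\sum_{n\ge1}K^{*n}$, which is even and nonincreasing in $|t|$. For a Gaussian $\chi$, monotone convergence gives
\begin{equation}\label{eq:Uchi}
\int U(t)\chi(t/\lambda)\,dt=\frac1{2\pi}\int\frac{\hat\chi(\omega)}{\ell(\omega/\lambda)}\,d\omega .
\end{equation}
For memory exponent $\alpha$, the right side is asymptotic to $\lambda^\alpha\int U_\infty\chi$ as $\lambda\to\infty$, where
\[
U_\infty(t)=\frac{|t|^{\alpha-1}}{\kappa\,\cc(1-\alpha)} .
\]
The left side is a Laplace transform in $t^2$. Karamata's Tauberian theorem and the monotone density theorem \cite{BGT} give $\int_0^tU\sim\int_0^tU_\infty$ and $U(t)\sim U_\infty(t)$. By Scheff\'e's lemma, $U^\lambda(t)=\lambda^{1-\alpha}U(\lambda t)$ converges to $U_\infty$ in $L^1_{\rm loc}$.

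Let $\rho$ be a critical monotone solution. Its spectral measure has no atom at zero, so $K^{*n}*\rho\to0$. Iterating Eq.~\ref{eq:rho} gives
\begin{equation}\label{eq:green}
\rho=U*(f(\rho)+c_I).
\end{equation}
Restricting the convolution to $[0,t]$ and to $[-t,t]$ yields, for $t>0$,
\begin{equation}\label{eq:bounds}
b_3\,\rho(t)^2\int_0^tU\le1,\qquad\rho(t)\ge b_3\,U(2t)\int_{-t}^t\rho^3 .
\end{equation}
In particular, $t^{\alpha-1}/M\le\rho(t)\le Mt^{-\alpha/2}$ for $t\ge1$.

\paragraph*{Rescaling.}
Let $\alpha<2/3$, and put $R_\lambda(t)=(b_3\lambda^\alpha)^{1/2}\rho(\lambda t)$. Eq.~\ref{eq:green} becomes
\begin{equation}\label{eq:resc}
R_\lambda=U^\lambda*\big(\tau_\lambda R_\lambda^3+b_3^{1/2}\lambda^{3\alpha/2}c_I(\lambda\,\cdot)\big),\qquad
\tau_\lambda(t)=\frac{f(\rho(\lambda t))}{b_3\,\rho(\lambda t)^3}.
\end{equation}
We take $\lambda\to\infty$ in two settings.

\emph{Setting I.} The solution is fixed. Then $\tau_\lambda$ is bounded and tends to $1$ for $t\neq0$.

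\emph{Setting II.} We have $\sigma=0$, $g\downarrow1$ and $\lambda=b_3^{-1/\alpha}$, with $\phi$ as in Theorem~\ref{th:sharp}(a). Then $q=q_*\to0$, so $\lambda\to\infty$. Also $R_\lambda\le R_\lambda(0)=1$, and
\[
1\le\tau_\lambda\le\frac{\psi'''(1)}{6b_3}=\frac{\av{\phi'''^2}_q}{\av{\phi'''}_q^2}\to1 .
\]

In both settings, Eq.~\ref{eq:bounds} gives $R_\lambda(t)\le M|t|^{-\alpha/2}$ uniformly. By Helly's theorem, every sequence has a subsequence along which $R_\lambda$ converges for $t\neq0$ to an even function $R$ that is nonincreasing in $|t|$.

We can pass to the limit in Eq.~\ref{eq:resc} at each $t\neq0$. Denote the integration variable by $s$. For $|s-t|<|t|/2$, use the $L^1_{\rm loc}$ convergence of $U^\lambda$. Elsewhere, the integrand is dominated by $M|t-s|^{\alpha-1}|s|^{-3\alpha/2}$, which is integrable. The input term obeys the same bound and tends to zero pointwise. Hence
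\begin{equation}\label{eq:LE}
R=U_\infty*R^3,\qquad0\le R(t)\le M|t|^{-\alpha/2}.
\end{equation}
In setting II, the limit can also be taken at $t=0$. It gives $\int U_\infty R^3=1$, so $R$ is bounded and nonzero.

\paragraph*{The limit equation.}
Fourier transformation shows that $a|t|^{-\alpha/2}$ solves Eq.~\ref{eq:LE} when $a^2=\kappa\,\cc(\alpha/2)/\cc(3\alpha/2)$. Write $R(t)=a\,t^{-\alpha/2}v(\log t)$ for $t>0$, and set $\delta=1/2-\alpha$. Then $v$ is bounded and $v=\mathsf k*v^3$, where $\mathsf k$ is the probability density proportional to
\[
e^{-\delta x}\big[\,|2\sinh(x/2)|^{\alpha-1}+(2\cosh(x/2))^{\alpha-1}\big].
\]
In particular, $v$ is uniformly continuous, and it is either zero or everywhere positive.

\begin{lemma}\label{le:class}
Let $\alpha<2/3$ and $\alpha\neq1/2$. Then either $v\equiv0$, or $v\equiv1$, or $(v(-\infty),v(+\infty))$ equals $(0,1)$ when $\alpha<1/2$ and $(1,0)$ when $\alpha>1/2$.
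\end{lemma}

\begin{proof}
Expand $(1\pm e^{-|x|})^{\alpha-1}$. The odd terms cancel and the even terms are positive. Thus $\mathsf k=\sum_{j\ge0}p_j\mathsf k_j$, with $p_j>0$, $\sum p_j=1$, and probability densities
\[
\mathsf k_j(x)=\frac{a_j^2-\delta^2}{2a_j}\,e^{-\delta x-a_j|x|},\qquad a_j=2j+\frac{1-\alpha}2>|\delta| .
\]
Put $y_j=\mathsf k_j*v^3$ and $\epsilon_j=1/(a_j^2-\delta^2)$. Then $v=\sum p_jy_j$ and
\begin{equation}\label{eq:ode}
\epsilon_j(y_j''+2\delta y_j')=y_j-v^3 .
\end{equation}
Since $\|\mathsf k_j'\|_1=2\mathsf k_j(0)$, we have $\epsilon_jy_j'^2\le\|v\|_\infty^6$. The function
\[
E=\tfrac14v^4+\tfrac12\sum_jp_j(\epsilon_jy_j'^2-y_j^2)
\]
is therefore bounded.

Because $R$ is monotone, $v^3$ has uniformly bounded variation on unit intervals. So $\int|y_j'|$ over a unit interval is bounded uniformly in $j$. This allows us to multiply Eq.~\ref{eq:ode} by $p_jy_j'$, integrate and sum, with the result
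\[
E(x_2)-E(x_1)=-2\delta\int_{x_1}^{x_2}\sum_jp_j\epsilon_jy_j'^2\,dx .
\]
As $\delta\neq0$, each $y_j'$ lies in $L^2(\mathbb R)$. By Eq.~\ref{eq:ode}, $y_j'$ and $y_j''$ are uniformly continuous, so both tend to zero at $\pm\infty$. Hence $y_j-v^3\to0$, and averaging over $j$ gives $v-v^3\to0$.

At each end, $v$ thus tends to $0$ or $1$, and $E$ tends to $0$ or $-1/4$ respectively. If the two limits agree, then $E$ is constant, and so is $v$. Otherwise the sign of $\delta$ fixes their order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
(b) If $\nu$ has finite support, then $\ell=O(\omega^2)$, and Eq.~\ref{eq:Uchi} is infinite. The monotone function $U$ is then not locally integrable, which contradicts Eq.~\ref{eq:green} at $t=0$.

If $\alpha>2/3$, the two bounds on $\rho$ below Eq.~\ref{eq:bounds} are incompatible. If $\alpha=2/3$, the lower bound gives $\int\rho^3=\infty$. Eq.~\ref{eq:bounds} then gives $t^{1/3}\rho(t)\to\infty$, contradicting the upper bound.

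(a) We may assume $1/2<\alpha<2/3$. Suppose critical monotone solutions exist along a sequence $g\downarrow1$. Setting II produces a bounded nonzero $R$, so $v\not\equiv0$ and $v(-\infty)=0$. This contradicts Lemma~\ref{le:class}.

The final assertion is Lemma~\ref{le:noncrit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tail}]
We prove Eq.~\ref{eq:tail} for any critical monotone solution with $\alpha<1/2$, $\sigma\ge0$ and $f(\rho)\notin L^1$. By the proof of Theorem~\ref{th:main}, this covers the stated cases.

Let $v_0(x)=a^{-1}b_3^{1/2}e^{\alpha x/2}\rho(e^x)$. By setting I, every sequence $x_n\to\infty$ has a subsequence along which $v_0(x_n+\cdot)$ converges to a function $v$ as in Lemma~\ref{le:class}. The convergence is locally uniform, since the $R_\lambda$ are monotone and the limit is continuous.

\emph{First, $v_0$ does not tend to zero at $+\infty$.} Suppose it does, and put $\zeta_\beta(t)=(1+|t|)^{-\beta}$. For every $\epsilon>0$,
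\[
f(\rho)+c_I\le\epsilon\,\zeta_\alpha\rho+M_\epsilon\,\zeta_{\alpha+1/2}.
\]
Define $Bw=U*(\zeta_\alpha w)$. The asymptotics of $U$ give $B\zeta_\beta\le M_\beta\zeta_\beta$ for $0<\beta<1-\alpha$. Choose $\epsilon$ with $\epsilon M_{\alpha/2}<1$ and $\epsilon M_{1/2}<1$. Iterate
\[
\rho\le\epsilon B\rho+M_\epsilon B\zeta_{1/2}.
\]
The remainder $(\epsilon B)^n\rho$ tends to zero because $\rho\le M\zeta_{\alpha/2}$, and we obtain $\rho\le M\zeta_{1/2}$. Then $f(\rho)\in L^1$, a contradiction.

\emph{Second, $\liminf v_0>0$.} Otherwise, take $\epsilon\in(0,1)$ below $\limsup v_0$, and take $x_n'\to\infty$ with $v_0(x_n')\to0$. Let $x_n$ be the last point before $x_n'$ at which $v_0=\epsilon$. Then $x_n\to\infty$. A subsequential limit $v$ of $v_0(x_n+\cdot)$ has $v(0)=\epsilon$, so it is everywhere positive. This forces $x_n'-x_n\to\infty$, and hence $v\le\epsilon$ on $[0,\infty)$. That contradicts Lemma~\ref{le:class}.

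Every limit $v$ is now bounded away from zero, so $v\equiv1$. Thus $v_0\to1$, which is the first half of Eq.~\ref{eq:tail} with $A=q_*a\,b_3^{-1/2}$.

Since $C$ is monotone, its spectral density is the improper cosine integral of $C$. For $\omega>0$,
\[
\omega^{1-\alpha/2}S_x(\omega)=2\int_0^\infty\omega^{-\alpha/2}C(t/\omega)\cos t\,dt .
\]
Dominated convergence applies on $[0,T]$ as $\omega\to0$. By the second mean value theorem, the remainder is $O(T^{-\alpha/2})$ uniformly in $\omega$. The limit is $A\,\cc(\alpha/2)$.
\end{proof}

\section{Lyapunov exponent and robustness}

\begin{proof}[Proof of Proposition~\ref{pr:chaos}]
Let $V=\psi'(\rho)\in[b_1,g^2]$ and $T_\Lambda=V^{1/2}K^\Lambda V^{1/2}$, a positive semidefinite operator on $L^2$. We have $\rho'=K*(V\rho')$ with $\rho'\in L^1$. Split $K=K_1+K_2$, with $K_1\in L^1\cap L^\infty$ and $g^2\|K_2\|_1<1$. A Neumann series then shows that $\rho'$ is bounded, so $\rho'\in L^2$.

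Thus $V^{1/2}\rho'$ is an eigenfunction of $T_0$ with eigenvalue $1$, and it changes sign. The kernel of $T_0$ is positive, so testing with $V^{1/2}|\rho'|$ gives $\|T_0\|>1$. The norm $\|T_\Lambda\|$ is continuous in $\Lambda$ and tends to zero. It therefore equals $1$ at some $\Lambda>0$.

The operator $T_\Lambda-b_1K^\Lambda$ is compact, because $V-b_1$ and $\hat K^\Lambda$ vanish at infinity. Also $b_1\|K^\Lambda\|<1$. So $1$ is the top eigenvalue of $T_\Lambda$, and hence of $(K^\Lambda)^{1/2}V(K^\Lambda)^{1/2}$. Since $V$ is positive definite, the latter operator preserves nonnegative Fourier transforms. It thus has a top eigenfunction $\xi$ with $\hat\xi\ge0$. Take $d=(K^\Lambda)^{1/2}\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:robust}]
(a) Suppose there are $\sigma_n\to0$ and monotone solutions with $f_n(\rho_n)\in L^1$. By Lemma~\ref{le:compact} and Theorem~\ref{th:main}, they converge to the critical noise-free solution $\rho$. Hence $q_n\in[q_*,q^+]$ for large $n$, and $Q_n(\rho_n)\ge0$ by Lemma~\ref{le:Qpos}. Fatou's lemma and Eq.~\ref{eq:Q} give $\int Q(\rho)\le0$, contradicting $Q>0$.

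So for small $\sigma$, every monotone solution has $f(\rho)\notin L^1$. It is critical by Lemma~\ref{le:noncrit}(i) and unique by Theorem~\ref{th:exist}. For $\alpha<1/2$, the proof of Theorem~\ref{th:tail} applies to it.

(b) Weak convergence gives $h_n(t)\to h(t)$ for $t>0$. By Scheff\'e's lemma, $h_n\to h$ in $L^1$, and so $K_n\to K$ in $L^1$. Lemma~\ref{le:compact} and uniqueness give uniform convergence of $C_n$. In particular $q_n\to q_*$, so the margins tend to zero. The limit is not integrable, by Eq.~\ref{eq:bounds}, and Fatou's lemma gives $\int C_n\to\infty$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{He} B.~J. He, Trends Cogn. Sci. \textbf{18}, 480 (2014).
\bibitem{SCS} H. Sompolinsky, A. Crisanti, and H.-J. Sommers, Phys. Rev. Lett. \textbf{61}, 259 (1988).
\bibitem{Kadmon} J. Kadmon and H. Sompolinsky, Phys. Rev. X \textbf{5}, 041030 (2015).
\bibitem{Schuecker} J. Schuecker, S. Goedeke, and M. Helias, Phys. Rev. X \textbf{8}, 041029 (2018).
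\bibitem{Mato} G. Mato, F. Rigatuso, and G. Torroba, arXiv:2610.31575.
\bibitem{MGS} S.~P. Muscinelli, W. Gerstner, and T. Schwalger, \emph{How single neuron properties shape chaotic dynamics and signal transmission in random neural networks}, arXiv:1812.06925.
\bibitem{BO} M. Beiran and S. Ostojic, arXiv:1812.06919.
\bibitem{Lundstrom} B.~N. Lundstrom, M.~H. Higgs, W.~J. Spain, and A.~L. Fairhall, Nat. Neurosci. \textbf{11}, 1335 (2008).
\bibitem{Pozzorini} C. Pozzorini, R. Naud, S. Mensi, and W. Gerstner, Nat. Neurosci. \textbf{16}, 942 (2013).
\bibitem{McClain} K. McClain, S. Rawat, M. Morrell, S. Martiniani, D.~J. Heeger, and F. Morone, arXiv:2608.21586.
\bibitem{KCS} K. Krishnamurthy, T. Can, and D.~J. Schwab, Phys. Rev. X \textbf{12}, 011011 (2022).
\bibitem{Wardak} A. Wardak and P. Gong, Phys. Rev. Lett. \textbf{129}, 048103 (2022).
\bibitem{Sipling} C. Sipling, Y.-H. Zhang, and M. Di Ventra, arXiv:2604.21071.
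\bibitem{CabreSire} X. Cabr\'e and Y. Sire, Ann. Inst. H. Poincar\'e C \textbf{31}, 23 (2014).
\bibitem{FLS} R.~L. Frank, E. Lenzmann, and L. Silvestre, \emph{Uniqueness of radial solutions for the fractional Laplacian}, arXiv:1302.2652.
\bibitem{RS} X. Ros-Oton and J. Serra, \emph{Nonexistence results for nonlocal equations with critical and supercritical nonlinearities}, arXiv:1309.5407.
\bibitem{CLO} W. Chen, C. Li, and B. Ou, Comm. Pure Appl. Math. \textbf{59}, 330 (2006).
\bibitem{Ao} W. Ao, H. Chan, M.~d.~M. Gonz\'alez, and J. Wei, Nonlinear Anal. \textbf{193}, 111448 (2020).
\bibitem{Chan} H. Chan, M.~d.~M. Gonz\'alez, Y. Huang, E. Mainini, and B. Volzone, \emph{Uniqueness of entire ground states for the fractional plasma problem}, arXiv:2003.01093.
\bibitem{Teka} W. Teka, T.~M. Marinov, and F. Santamaria, PLoS Comput. Biol. \textbf{10}, e1003526 (2014).
\bibitem{ML} R. Gorenflo, A.~A. Kilbas, F. Mainardi, and S.~V. Rogosin, \emph{Mittag-Leffler Functions, Related Topics and Applications} (Springer, 2014).
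\bibitem{Clark} D.~G. Clark, arXiv:2604.23489.
\bibitem{BGT} N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels, \emph{Regular Variation} (Cambridge University Press, 1987), section 1.7. We use two statements, for $\beta,c>0$. Karamata: if $H$ is nondecreasing with $H(0)=0$ and $\int_0^\infty e^{-px}dH(x)\sim cp^{-\beta}$ as $p\to0$, then $H(x)\sim cx^\beta/\Gamma(1+\beta)$ as $x\to\infty$. Monotone density: if $H(x)\sim cx^\beta$ at $0$ or at $\infty$ and $H'$ is monotone, then $H'(x)\sim c\beta x^{\beta-1}$ there.
\end{thebibliography}

\end{document}
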